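\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\oP}{o_{\P}}
\newcommand{\OP}{O_{\P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rf}{\cR_{\mathrm{fresh}}}
\newcommand{\Rr}{\cR_{\mathrm{reuse}}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vq}{\boldsymbol{q}}
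\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vE}{\boldsymbol{E}}
\newcommand{\vI}{\boldsymbol{I}}
\newcommand{\vP}{\boldsymbol{P}}
\newcommand{\vQ}{\boldsymbol{Q}}
\newcommand{\vW}{\boldsymbol{W}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\vY}{\boldsymbol{Y}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\vSigma}{\boldsymbol{\Sigma}}
\allowdisplaybreaks

\title{Exact Asymptotics of One Large Gradient Step:\\ What a Fresh Sample Learns and a Reused Sample Loses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze ridge regression on the features of a two-layer network of width $N$ whose first layer has taken one gradient step with learning rate $\eta=\Theta(\sqrt N)$. The teacher is a single-index model, and the sample size $n$, dimension $d$ and width grow proportionally. For bounded activations and a readout fitted on fresh data, Ba et al.\ bounded the prediction risk by $10\tau^*+C(\sqrt{\tau^*d/n}+d/n)$ when $n/d$ is large, where $\tau^*$ is an approximation error that does not decrease with $n/d$. We replace this bound by a closed formula for the limiting risk, valid for every $n/d$ and every nonlinear Lipschitz activation with a linear component. The term $\tau^*$ disappears: if student and teacher share the activation, the risk is asymptotic to an explicit constant times $d/n$. We then treat the case they left open, in which the readout is fitted on the data used for the step. For ReLU, SoftPlus, GELU, hard tanh and related activations, the training error then tends to zero and the estimator is no better than the zero predictor, at every $n/d$ and throughout their range of ridge penalties. A much stronger penalty prevents this collapse, and for ReLU we find the order of the penalty required.
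\end{abstract}

\section{Introduction}

The object of this paper is the two-layer neural network (NN)
\begin{equation}\label{eq:nn}
f_{\mathrm{NN}}(\vx)=\frac1{\sqrt N}\va^\top\sigma(\vW^\top\vx),\qquad \vW\in\R^{d\times N},\quad \va\in\R^N,
\end{equation}
trained on $n$ examples, with $n,d,N$ large and comparable. If $\vW$ stays at its random initialization, ridge regression for $\va$ learns at most the linear part of the target. Ba, Erdogdu, Suzuki, Wang, Wu and Yang \cite{BES} showed that one gradient step on $\vW$ with learning rate $\eta=\Theta(\sqrt N)$ can overcome this limitation.

Their theorem has two restrictions. First, it is an upper bound, and it beats linear predictors only if the teacher is close to a single dilation of the Gaussian-smoothed activation. They expected other teachers to need more steps. Second, the readout is fitted on a fresh sample. They name the removal of this assumption as an open direction, and the later risk computations for this model have kept it. We therefore ask:
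\begin{center}
\emph{Exactly how much does one large gradient step allow the readout to learn,\\ and is the answer the same when both layers see the same data?}
\end{center}

\subsection{Contributions}

We use the algorithm and the initialization of \cite{BES}. In particular, the network has no biases.

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:features} we approximate the trained features, on test data and on the data used for the step, by explicit functions of two scalars: the projection of the input on the learned direction, and the label. We then study the linear span of these functions.
\end{itemize}
Section~\ref{sec:risk} derives the prediction risk of ridge regression with penalty $\frac\lambda N\|\va\|^2$.
\begin{itemize}[leftmargin=*]
\item \underline{\textbf{Fresh sample.}} Theorem~\ref{thm:fresh} gives the exact limiting risk for $\mathrm{polylog}\,N\le\lambda=o(N)$, a range that contains the one in \cite{BES}. The activation enters only through two conditions on its even and odd parts.
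\item \underline{\textbf{Reused sample.}} Theorem~\ref{thm:reuse} shows that, for many standard activations, the readout fits the training labels and predicts zero on test points. For ReLU-like activations this holds even for fixed $\lambda$. The bound of \cite{BES} is thus false without sample splitting.
\item \underline{\textbf{Strong ridge.}} Theorem~\ref{thm:strong} gives the exact risk of both procedures for $\lambda\asymp N$. As $n/d\to\infty$, a penalty $(d/n)^2\ll\lambda/N\ll1$ prevents the collapse for every activation. For ReLU with Gaussian label noise, the scale $(d/n)^2$ is sharp.
\end{itemize}

\subsection{Related Works}

\paragraph{Asymptotics after One Step.}
Moniri et al.\ \cite{MLHD} studied $\eta=N^\gamma$ with $\gamma<1/2$, where finitely many polynomial features of the learned direction appear. For $\eta=\Theta(\sqrt N)$, Dandi et al.\ \cite{DKLPS} proved a Gaussian equivalence conditional on the projection on that direction, and deduced a lower bound on the risk. Cui et al.\ \cite{CPD} computed the risk of an approximating spiked model by the replica method. The closest rigorous result is \cite{DPC}, which characterizes the risk at fixed $\lambda$ by self-consistent equations. It assumes an odd activation, a finitely supported second layer, and $\Omega(d^{1+\epsilon})$ examples for the step, so that the teacher direction is recovered exactly. It therefore does not cover the Gaussian second layer and proportional batch of \cite{BES}, which we treat. Recent work considers the induced kernel \cite{LLTL}, spiked inputs \cite{YMS}, and a second step \cite{MH}.

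We take from \cite{DKLPS} the idea of conditioning on the learned direction. The conditional mean of a feature at a \emph{test} point, and the observation that a variable second layer enlarges the class of learnable functions, are in \cite{CPD,DPC}. The overlap $\rho$ and the bulk variance $s^2$ used below also appear in \cite{BES,MLHD,CPD}. To our knowledge, the risk of a readout refitted on the same data has not been determined in this regime.

\paragraph{Reusing the Data.}
A gradient step shifts the preactivation of a training point by a term proportional to its own label. This effect is used for memorization in \cite{Dan}, and it helps later first-layer steps to find hard directions \cite{DTA,LOSW,ADKPS}. We show that the same term can ruin the readout. The guarantees of \cite{DLS} for one step followed by regression concern a different regime, with at least of order $d^2$ samples and resampled biases.

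\section{Problem Setup and Basic Assumptions}

\paragraph{Notations.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{L^2}$ for the norm in $L^2(\cN(0,\vI_d))$, and $\|\cdot\|_2$ for the $L^2$ norm of a scalar random variable. The symbols $\oP,\OP$ refer to probability as $n,d,N\to\infty$. Constants $C,c>0$ may change from line to line. The $H_k$ are the orthonormal Hermite polynomials, and $g,\xi,t,\zeta$ are independent standard Gaussians.

\subsection{Training Procedure}

\paragraph{Gradient Step on the 1st Layer.}
Let $f_0$ be the network \eqref{eq:nn} at its initialization $(\vW_0,\va^0)$, and let $\vw_j$ be the columns of $\vW_0$. Given data $(\vX,\vy)=\{(\vx_i,y_i)\}_{i\le n}$, the step of \cite{BES} on the squared loss produces the matrix $\vW_1$ with columns
\begin{equation}\label{eq:step}
\vw_j^1=\vw_j+\frac{\alpha_j}{n}\sum_{i=1}^n\big(y_i-f_0(\vx_i)\big)\,\sigma'(\ip{\vw_j}{\vx_i})\,\vx_i,\qquad \alpha_j:=\eta\, a_j^0 .
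\end{equation}

\paragraph{Ridge Regression for the 2nd Layer.}
Put $f_{\va}(\vx)=N^{-1/2}\va^\top\sigma(\vW_1^\top\vx)$. Let $\hat L_0(\va)$ be the mean squared error of $f_{\va}$ on $n$ fresh examples, and $\hat L_1(\va)$ its mean squared error on $(\vX,\vy)$. The index $\iota\in\{0,1\}$ thus indicates reuse. Define
\[
\hat\va_\iota=\arg\min_{\va}\Big\{\hat L_\iota(\va)+\frac{\lambda}{N}\|\va\|^2\Big\},\qquad
\Rf(\lambda)=\|f_{\hat\va_0}-f^*\|_{L^2}^2,\qquad \Rr(\lambda)=\|f_{\hat\va_1}-f^*\|_{L^2}^2 .
\]

\subsection{Main Assumptions}

\begin{assumption}\label{as:main}~
\begin{enumerate}[leftmargin=*]
\item \textbf{Scaling.} $n/d\to\psi_1$ and $N/d\to\psi_2$ with $\psi_1,\psi_2\in(0,\infty)$, and $\eta=\bar\eta\sqrt N$ for a fixed $\bar\eta>0$.
\item \textbf{Teacher.} The examples are i.i.d.\ with $\vx\sim\cN(0,\vI)$ and $y=f^*(\vx)+\eps$, where $f^*(\vx)=\sigma^*(\ip{\vbeta_*}{\vx})$ and $\|\vbeta_*\|=1$. The link $\sigma^*=\sum_{k\ge1}c_kH_k$ is Lipschitz and centered, with $c_1\ne0$. The noise is independent of $\vx$ and has a fixed centered sub-Gaussian law with variance $\sigma_\eps^2\ge0$.
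\item \textbf{Activation.} $\sigma$ is Lipschitz and not affine, and $\mu_1:=\E\sigma'(g)\ne0$. We fix a bounded Borel version of $\sigma'$.
\item \textbf{Initialization.} The entries of $\sqrt d\,\vW_0$ and $\sqrt N\va^0$ are i.i.d.\ $\cN(0,1)$, independent of the data.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:main} is in force throughout. It is the setting of \cite{BES} without smoothness, centering or boundedness of $\sigma$. Note that the $\alpha_j$ are i.i.d.\ with law $\pi:=\cN(0,\bar\eta^2)$. The collapse under reuse will be proved for two classes of activations.

\begin{assumption}\label{as:class}
One of the following holds.
\begin{enumerate}[leftmargin=*,label=(\Alph*)]
\item \textbf{ReLU-like.} The distributional derivative $\sigma''$ is a finite signed measure with finite absolute moments of all orders, and $\sigma'(+\infty)+\sigma'(-\infty)\ne0$.
\item \textbf{Clipped.} Up to an additive constant, $\sigma(x)=\min\{\max\{x,b_-\},b_+\}$ for some real $b_-<b_+$.
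\end{enumerate}
\end{assumption}
Class (A) contains ReLU, leaky ReLU, SoftPlus, GELU, SiLU and ELU. Class (B) contains hard tanh and ReLU6.

\subsection{The Known Upper Bound}

Let $\bar\sigma(r)=\E\sigma(g+r)$ and $\tau^*=\inf_{\kappa\in\R}\|\sigma^*(t)-\bar\sigma(\kappa t)\|_2^2$. Suppose that $\sigma$ is bounded and centered, with three almost everywhere bounded derivatives. Theorem~11 of \cite{BES} states that if $n/d$ exceeds a constant and $n^{\epsilon-1}<\lambda/N<n^{-\epsilon}$, then with probability tending to one
\begin{equation}\label{eq:old}
\Rf(\lambda)\le10\tau^*+C\Big(\sqrt{\tau^*}\sqrt{d/n}+d/n\Big).
\end{equation}
We use \eqref{eq:old} only for comparison.

\section{What Does One Large Step Write into the Features?}\label{sec:features}

\subsection{A Model in Two Scalar Variables}

Set $\phi=d/n$, $\nu^2=\E y^2$ and $s^2=\phi\,\nu^2\Var\sigma'(g)>0$. Consider the scalar variables
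\[
y=\sigma^*(t)+\eps,\qquad z=\mu_1\big(c_1t+\sqrt\phi\,\nu\,\zeta\big),
\]
which represent the label and the projection of the input on the learned direction. Define
\begin{equation}\label{eq:F}
F_\alpha(z,y)=\E_{g,\xi}\,\sigma\Big(g+\alpha\big[z+s\xi+\phi\,y\,\sigma'(g)\big]\Big),\qquad
U_{\va}(z,y)=\frac1{\sqrt N}\sum_{j=1}^Na_jF_{\alpha_j}(z,y).
\end{equation}
Here $g$ is the initial preactivation and $s\xi$ comes from the full-rank part of the gradient. The term $\phi y\sigma'(g)$ is the effect of a training point on its own preactivation. It is absent at a fresh point, which is therefore described by $F_\alpha(z,0)$. Norms $\|\cdot\|_2$ integrate over $(t,\zeta,\eps)$ only.

\begin{prop}\label{prop:reduction}
There is a constant $C_0$ such that the following hold with probability tending to one, where $\delta_n=N^{-1/2}\log^{C_0}N$.
\begin{enumerate}[label=(\roman*)]
\item One can define $z_1,\dots,z_n$ so that the pairs $(z_i,y_i)$ are i.i.d.\ copies of $(z,y)$, independent of the initialization, and
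\[
\big\|\sigma(\vX\vW_1)-[F_{\alpha_j}(z_i,y_i)]_{i\le n,\,j\le N}\big\|\le\delta_n\sqrt{nN}.
\]
\item There is a vector $\bar\vh$, determined by $(\vX,\vy)$, such that $(\ip{\vbeta_*}{\vx},\ip{\bar\vh}{\vx})$ has the law of $(t,z)$ for a test point $\vx$, and
$\|f_{\va}-U_{\va}(\ip{\bar\vh}{\cdot},0)\|_{L^2}\le\delta_n\|\va\|$ for all $\va$.
\item For $\iota\in\{0,1\}$ and all $\va$, we have $\big|\hat L_\iota(\va)^{1/2}-\|y-U_{\va}(z,\iota y)\|_2\big|\le\delta_n(1+\|\va\|)$.
\end{enumerate}
\end{prop}

The main difficulty is (i), since every row of $\sigma(\vX\vW_1)$ depends on the whole sample and $\sigma'$ may be discontinuous. We remove nested dyadic blocks of examples from the gradient. This adapts to the operator norm a decomposition from the theory of stable algorithms \cite{FV,BKZ}.

\subsection{The Span of the Features}

Define bounded operators from $L^2(\pi)$ to $L^2(t,\zeta,\eps)$ by
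\[
T_\iota\theta=\int\theta(\alpha)F_\alpha(z,\iota y)\,\pi(d\alpha),\qquad\iota\in\{0,1\}.
\]
A readout $a_j=\theta(\alpha_j)/\sqrt N$ computes approximately $T_0\theta$ on fresh points and $T_1\theta$ on the points used for the step. Let $\cK\subset\{1,2,\dots\}$ consist of
\begin{itemize}
\item the degree $1$;
\item all even degrees, if $\sigma(x)+\sigma(-x)$ is not constant;
\item all odd degrees, if $\sigma(x)-\sigma(-x)$ is not linear.
\end{itemize}

\begin{prop}\label{prop:span0}
Let $\phi\ge0$ and $\bar z=z/\|z\|_2$. Each $F_\alpha(z,0)$ lies in the closed span of $\{H_k(\bar z):k\in\cK\cup\{0\}\}$. Conversely, the closure of the range of $T_0$ contains $H_k(\bar z)$ for every $k\in\cK$.
\end{prop}

The construction in \cite{BES} averages the neurons with $\alpha_j$ near one value, which leads to $\tau^*$. By Proposition~\ref{prop:span0}, combining all values leaves only a parity obstruction. On the training data the span also contains the label, noise included.

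\begin{prop}\label{prop:span1}
Let $\phi>0$. Under Assumption~\ref{as:class}, $y$ lies in the closure of the range of $T_1$. In class (A), for every integer $K\ge1$ and every $A\ge1$ there is $\theta_A$ with
\[
\|y-T_1\theta_A\|_2\le C_KA^{-K},\qquad \sup|\theta_A|\le C_K\exp\big(A^2/(2\bar\eta^2)\big),
\]
where $C_K$ is uniform for $\phi$ in compact subsets of $(0,\infty)$.
\end{prop}

For ReLU the mechanism is simple. The quotient $(F_\alpha-F_{-\alpha})/\alpha$ tends to $z+\phi y$ as $\alpha\to0$, and to $z+\phi y/2$ as $\alpha\to\infty$. Two groups of neurons thus compute the same function on test points, while on training points they differ by a multiple of the label.

\section{Does the Readout Generalize?}\label{sec:risk}

Put $C_1=2C_0+1$, and define
\[
\rho^2=\frac{c_1^2}{c_1^2+\nu^2/\psi_1},\qquad \tau_\sigma=\sum_{k\ge1,\ k\notin\cK}c_k^2 .
\]

\subsection{Fresh Sample: The Exact Risk}

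\begin{theo}\label{thm:fresh}
If $\log^{C_1}N\le\lambda=o(N)$, then for all $\psi_1,\psi_2,\bar\eta\in(0,\infty)$,
\[
\Rf(\lambda)\overset{\P}{\to}\cR_\infty:=\tau_\sigma+\sum_{k\in\cK}c_k^2\,(1-\rho^{2k}).
\]
\end{theo}

The limit does not depend on $\psi_2$, $\bar\eta$ or $\lambda$. It compares with \eqref{eq:old} as follows.

\begin{coro}\label{cor:rate}
We have $\tau_\sigma\le\tau^*$ and
\[
\cR_\infty\le\tau_\sigma+\frac{C_*}{\psi_1},\qquad \lim_{\psi_1\to\infty}\psi_1(\cR_\infty-\tau_\sigma)=C_*,\qquad\text{where } C_*=\frac{\nu^2}{c_1^2}\sum_{k\in\cK}k\,c_k^2<\infty .
\]
Moreover, $\tau_\sigma=0$ if $\sigma^*=\sigma-\E\sigma(g)$. If $\cK$ contains all degrees, as it does for ELU, then $\tau_\sigma=0$ for every teacher in Assumption~\ref{as:main}.
\end{coro}

For matching activations, \cite{BES} obtained the rate $d/n$ for erf, and reported $\tau^*\approx3\times10^{-4}$ for tanh and $\tau^*\approx0.03$ for SoftPlus. Corollary~\ref{cor:rate} gives the rate $d/n$, with its sharp constant, in all these cases.

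\subsection{Reused Sample: Collapse to the Zero Predictor}

\begin{theo}\label{thm:reuse}
Let Assumption~\ref{as:class} hold, and suppose that $0$ belongs to the support of the noise (for example, Gaussian noise or no noise). Let $\lambda=o(N)$, with $\liminf\lambda>0$ in class (A) and $\lambda\ge\log^{C_1}N$ in class (B). Then for all $\psi_1,\psi_2,\bar\eta\in(0,\infty)$, and for an independent test point $\vx$,
\[
\hat L_1(\hat\va_1)\overset{\P}{\to}0,\qquad f_{\hat\va_1}(\vx)\overset{\P}{\to}0,\qquad \Rr(\lambda)\ge\|f^*\|_{L^2}^2-\oP(1).
\]
In class (A), if $\sigma^*$ is bounded and the noise is Gaussian with $\sigma_\eps>0$, then $\Rr(\lambda)\overset{\P}{\to}\|f^*\|_{L^2}^2$.
\end{theo}

The training error vanishes even when the labels are noisy and $N/n$ is small. Two examples illustrate the gap between the procedures.
\begin{itemize}[leftmargin=*]
\item \underline{ReLU student, centered ReLU teacher, no noise.} With a fresh sample, the limiting risk is asymptotic to $(1-1/\pi)/\psi_1$ as $\psi_1\to\infty$. With reuse it is at least $(1-1/\pi)/2$ for every $\psi_1$. (In this example $\pi=3.14\ldots$)
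\item \underline{Hard tanh student, $\sigma^*=\bar\sigma$.} This pair satisfies the hypotheses listed before \eqref{eq:old} and has $\tau^*=0$. The right side of \eqref{eq:old} is then $Cd/n$, so \eqref{eq:old} fails for $\Rr$ when $n/d$ is large.
\end{itemize}

\subsection{$\lambda=\Theta(N)$: How Much Ridge Prevents the Collapse?}

For $\bar\lambda>0$, define
\[
\theta_\iota=(T_\iota^*T_\iota+\bar\lambda)^{-1}T_\iota^*y,\qquad \mathsf R_\iota(\phi,\bar\lambda)=\|\sigma^*(t)-T_0\theta_\iota\|_2^2 .
\]
Under reuse, the readout is fitted through $T_1$ but evaluated through $T_0$.

\begin{theo}\label{thm:strong}~
\begin{enumerate}[label=(\roman*)]
\item If $\lambda=\bar\lambda N$ with $\bar\lambda>0$ fixed, then $\Rf(\lambda)\overset{\P}{\to}\mathsf R_0(1/\psi_1,\bar\lambda)$ and $\Rr(\lambda)\overset{\P}{\to}\mathsf R_1(1/\psi_1,\bar\lambda)$.
\item If $\phi,\bar\lambda\to0$ and $\bar\lambda/\phi^2\to\infty$, then $\mathsf R_1(\phi,\bar\lambda)\to\tau_\sigma$.
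\item Let $\sigma$ be ReLU and let the noise be Gaussian with $\sigma_\eps>0$. If $\phi\to0$ and $\bar\lambda/\phi^2\to0$, then $\liminf\mathsf R_1(\phi,\bar\lambda)\ge\|f^*\|_{L^2}^2$.
\end{enumerate}
\end{theo}

Parts (i) and (ii) do not need Assumption~\ref{as:class}. When $\tau_\sigma=0$, they show that one sample of size $O(d)$, used for both layers, suffices for any prescribed accuracy if the penalty is chosen appropriately.

\section{Discussion and Conclusion}

After one large step, a readout fitted on fresh data finds the best function of the learned direction, subject to parity. A readout fitted on the same data can instead extract the labels that the step stored in the features. Sample splitting therefore changes the limit and is not only a device of the analysis. Some questions remain open.

\begin{itemize}[leftmargin=*]
\item \textbf{Smooth Bounded Activations.} For tanh and erf, we determine $\Rr$ only when $\lambda\asymp N$. We do not know whether these activations collapse when $\lambda=o(N)$.
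\item \textbf{Fixed $\lambda$ with a Fresh Sample.} Theorem~\ref{thm:fresh} does not cover this regime, which is the one studied in \cite{CPD,DPC}. There the fluctuations of the features around $F_\alpha$ also affect the risk.
\item \textbf{Speed of the Collapse.} Theorem~\ref{thm:reuse} is asymptotic. Its proof for class (A) uses rare neurons with large $|\alpha_j|$, so the limit may be approached slowly.
\end{itemize}

\begin{thebibliography}{ADKPS24}
\small
\bibitem[ADKPS24]{ADKPS} L.~Arnaboldi, Y.~Dandi, F.~Krzakala, L.~Pesce, L.~Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.
\bibitem[BES+22]{BES} J.~Ba, M.~A.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022. Numbering follows arXiv:2205.01445.
\bibitem[BKZ20]{BKZ} O.~Bousquet, Y.~Klochkov, N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
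\bibitem[CPD+24]{CPD} H.~Cui, L.~Pesce, Y.~Dandi, F.~Krzakala, Y.~M.~Lu, L.~Zdeborov\'a, B.~Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. ICML, 2024. arXiv:2402.04980.
\bibitem[Dan20]{Dan} A.~Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv preprint, 2020.
\bibitem[DKL+24]{DKLPS} Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce, L.~Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR 25, 2024. arXiv:2305.18270.
\bibitem[DLS22]{DLS} A.~Damian, J.~D.~Lee, M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem[DPC+24]{DPC} Y.~Dandi, L.~Pesce, H.~Cui, F.~Krzakala, Y.~M.~Lu, B.~Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.
\bibitem[DTA+24]{DTA} Y.~Dandi, E.~Troiani, L.~Arnaboldi, L.~Pesce, L.~Zdeborov\'a, F.~Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: Breaking the curse of information and leap exponents. arXiv:2402.03220.
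\bibitem[FV19]{FV} V.~Feldman, J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.
\bibitem[LLTL26]{LLTL} J.~Lobo, B.~Loureiro, L.~Tran-Thanh, F.~Liu. How does feature learning reshape the function space? arXiv:2605.17718.
\bibitem[LOSW24]{LOSW} J.~D.~Lee, K.~Oko, T.~Suzuki, D.~Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
\bibitem[MH26]{MH} B.~Moniri, H.~Hassani. Feature learning in linear-width two-layer networks: Two vs.\ one step of gradient descent. arXiv:2605.17767.
\bibitem[MLHD23]{MLHD} B.~Moniri, D.~Lee, H.~Hassani, E.~Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891.
\bibitem[Tro12]{Tro} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math.\ 12, 2012.
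\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[YMS26]{YMS} E.~Young, G.~Mont\'ufar, R.~Sonthalia. One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423.
\end{thebibliography}

\appendix

\section{Proof for the Feature Matrix}

We write $Y=\tO(b)$ if $\P(|Y|>b\log^Cn)\le e^{-c\log^2n}$ for some $C,c>0$ and all large $n$. The constants are uniform in all indices, so polynomially many such bounds hold simultaneously. Standard concentration \cite{Ver} gives $\|\vX\|=\tO(\sqrt n)$ and
\[
\|\vW_0\|,\ \alpha_j,\ y_i=\tO(1),\qquad \|\vw_j\|^2-1,\ \ip{\vw_j}{\vbeta_*},\ \|\vx_i\|^2/n-\phi=\tO(n^{-1/2}).
\]

\subsection{Useful Lemmas}

The first lemma is the variance form of the Gaussian Brascamp--Lieb inequality.

\begin{lemm}\label{lem:var}
Let $\vx$ be standard Gaussian, let $\vP_j$ be orthogonal projections, and let $f_j\in L^2$ depend only on $\vP_j\vx$. Then $\Var\sum_jf_j\le\|\sum_j\vP_j\|\sum_j\Var f_j$.
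\end{lemm}
\begin{proof}
Fix $k\ge1$. The order-$k$ Hermite coefficient of $f_j$ is a tensor $A_j$ with $(\vP_j\otimes\vI^{\otimes(k-1)})A_j=A_j$. For $A=\sum_jA_j$, Cauchy--Schwarz gives
\[
\|A\|^2=\sum_j\ip{A_j}{(\vP_j\otimes\vI^{\otimes(k-1)})A}\le\Big(\sum_j\|A_j\|^2\Big)^{1/2}\Big\|\sum_j\vP_j\Big\|^{1/2}\|A\| .
\]
Divide by $\|A\|$, square, and sum over $k$.
\end{proof}

\begin{lemm}\label{lem:sample}
Let $\vq,\vq_1,\dots,\vq_m$ be i.i.d.\ in $\R^p$, with $m,p\le n^2$. Suppose that the squared sub-Gaussian norms of the coordinates of $\vq$ sum to at most $R^2$. Then
\[
\sup_{\|\vv\|=1}\Big|\Big(\sum_{i\le m}\ip{\vq_i}{\vv}^2\Big)^{1/2}-\big(m\,\E\ip{\vq}{\vv}^2\big)^{1/2}\Big|=\tO(R).
\]
\end{lemm}
\begin{proof}
The variable $\|\vq\|$ has sub-Gaussian norm at most $R$. Replace $\vq$ by $\vq\mathbf 1_{\|\vq\|\le R'}$, where $R'=R\log n$. This changes the second term by $O(R)$, and with probability $1-2me^{-\log^2n}$ it changes no sample. Let $\vSigma$ and $\hat\vSigma$ be the population and empirical second moment matrices after truncation.

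The matrix Bernstein inequality \cite[Theorem 1.4]{Tro} states that independent centered symmetric $p\times p$ matrices with $\|\vY_i\|\le b$ and $\|\sum_i\E\vY_i^2\|\le v$ satisfy
\[
\P\Big(\big\|\textstyle\sum_i\vY_i\big\|\ge u\Big)\le2p\exp\big(-u^2/(2v+2bu/3)\big).
\]
For $\kappa\ge R'^2/m$, apply it to the centered outer products of $(\vSigma+\kappa\vI)^{-1/2}\vq_i$, with $b=R'^2/\kappa\le m$, $v=mb$, $u=\ell\sqrt{mb}$ and $\ell=\log^2n$. With probability $1-2pe^{-\ell/3}$,
\[
|\vv^\top(\hat\vSigma-\vSigma)\vv|\le2\ell R'\sqrt{\kappa/m}\qquad\text{for all unit $\vv$ with }\vv^\top\vSigma\vv\le\kappa .
\]
Take a union bound over $\kappa=2^kR'^2/m$, $0\le k\le\lceil\log_2m\rceil$, and for each $\vv$ use the smallest admissible $\kappa$. If $k=0$, use $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$. Otherwise $\vv^\top\vSigma\vv>\kappa/2$, and we use $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt{x'}$. In both cases the square roots of the two quadratic forms differ by at most $3\ell R'/\sqrt m$.
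\end{proof}

We also compare nearby Gaussians. Let $P=\cN(\boldsymbol m,\vSigma+\vE)$ and $P'=\cN(0,\vSigma)$ on $\R^2$, where $c\vI\preceq\vSigma\preceq C\vI$ and $\|\vE\|$ is small. For every measurable $f$,
\begin{equation}\label{eq:hell}
|\E_Pf-\E_{P'}f|\le C\big(\|\boldsymbol m\|+\|\vE\|\big)\big(\E_Pf^2+\E_{P'}f^2\big)^{1/2}.
\end{equation}
To see this, factor the difference of densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and apply Cauchy--Schwarz. Then use $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(P\|P')\le C(\|\boldsymbol m\|^2+\|\vE\|^2)$.

\subsection{Partial Gradients at a Fresh Point}

Let $\sigma'_\perp=\sigma'-\mu_1$. For a deterministic set $S\subset[n]$, put $p_S=|S|/n$, $s_S=s\sqrt{p_S}$, and
\[
\vh_S=\frac{\mu_1}n\sum_{i\in S}y_i\vx_i,\qquad \vb_j^S=\frac1n\sum_{i\in S}y_i\,\sigma'_\perp(\ip{\vw_j}{\vx_i})\,\vx_i .
\]
Then \eqref{eq:step} reads $\vw_j^1=\vw_j+\alpha_j(\vh_{[n]}+\vb_j^{[n]})+\vDelta_j$, where $\vDelta_j$ is the term containing $f_0$. Given $\vW_0$ and $\vX$, the variable $f_0(\vx_i)$ is centered Gaussian with variance $\tO(1/N)$. Hence $\|\vDelta_j\|\le C|\alpha_j|\|\vX\|\|f_0(\vX)\|/n=\tO(n^{-1/2})$, and the matrix of these columns satisfies
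\begin{equation}\label{eq:Delta}
\|\vDelta\|_F=\tO(1).
\end{equation}

\begin{lemm}\label{lem:gram}
We have $\|[\vb_1^S,\dots,\vb_N^S]\|=\tO(1)$. Up to errors $\tO(n^{-1/2})$,
\[
\ip{\vbeta_*}{\vh_S}=p_S\mu_1c_1,\qquad \|\vh_S\|^2=(p_S\mu_1c_1)^2+p_S\phi\mu_1^2\nu^2,\qquad\|\vb_j^S\|^2=s_S^2,
\]
and the other five inner products between distinct vectors among $\vbeta_*,\vh_S,\vw_j,\vb_j^S$ are zero.
\end{lemm}
\begin{proof}
Given $\vW_0$, the rows of $\sigma'_\perp(\vX\vW_0)$ are i.i.d.\ with bounded entries. The entries have means $\tO(n^{-1/2})$ by \eqref{eq:hell}, and the covariance of a row has norm $\tO(1)$ by Lemma~\ref{lem:var}. Lemma~\ref{lem:sample} gives $\|\sigma'_\perp(\vX\vW_0)\|=\tO(\sqrt n)$. Multiplying by $\|\vX\|\|\vy\|_\infty/n$ proves the first claim.

Now condition on $\vw_j$, and put $t_i=\ip{\vbeta_*}{\vx_i}$ and $g_i=\ip{\vw_j}{\vx_i}$. Both $\vh_S$ and $\vb_j^S$ have the form $n^{-1}\sum_{i\in S}r_i\vx_i$, where $r_i$ is a sub-Gaussian function of $(t_i,g_i,\eps_i)$. Their inner products with the nearly orthonormal pair $\vbeta_*,\vw_j$ are $n^{-1}\sum_Sr_it_i$ and $n^{-1}\sum_Sr_ig_i$. Given all $(t_i,g_i,\eps_i)$, their remaining $d-2$ coordinates are i.i.d.\ Gaussian pairs with covariances $n^{-2}\sum_Sr_ir_i'$. These coordinates contribute $\phi\, n^{-1}\sum_Sr_ir_i'+\tO(n^{-1/2})$ to each inner product.

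By Bernstein's inequality and \eqref{eq:hell}, each of these sums is within $\tO(n^{-1/2})$ of $p_S$ times the corresponding expectation with $g$ independent of $(t,\eps)$. Since $\E y=\E\sigma'_\perp(g)=0$, the only nonzero expectations come from $\E[yt]=c_1$, $\E y^2=\nu^2$ and $\E[y^2\sigma'_\perp(g)^2]=\nu^2\Var\sigma'(g)$.
\end{proof}

Let $F^S_\alpha$ be defined by \eqref{eq:F} with $s_S$ in place of $s$. For $\iota\in\{0,1\}$, define $\ve^S(\vx,y)\in\R^N$ by
\[
e_j^S(\vx,y)=\sigma\Big(\ip{\vw_j}{\vx}+\alpha_j\big[\ip{\vh_S+\vb_j^S}{\vx}+\iota\phi y\sigma'(\ip{\vw_j}{\vx})\big]\Big)-F^S_{\alpha_j}(\ip{\vh_S}{\vx},\iota y).
\]

\begin{lemm}\label{lem:freshpoint}
Let $|S|\ge n/3$, and let $(\vx,y)$ be a fresh example. With respect to $(\vx,y)$, each $e_j^S$ has sub-Gaussian norm $\tO(1)$, and $\|\E_{\vx,y}[\ve^S(\ve^S)^\top]\|=\tO(1)$.
\end{lemm}
\begin{proof}
The first claim follows from the linear growth of $\sigma$ and Lemma~\ref{lem:gram}. Let $\vQ$ project on the span of $\vbeta_*$ and $\vh_S$. By Lemma~\ref{lem:gram}, the Gram matrix of this pair is uniformly nondegenerate, so $\|\vQ\vw_j\|,\|\vQ\vb_j^S\|=\tO(n^{-1/2})$. Condition on $\vQ\vx$ and the noise, which fixes $y$ and $\ip{\vh_S}{\vx}$.

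\emph{Conditional covariance.} The variable $e_j^S$ now depends only on $\vP_j\vx$, where $\vP_j$ projects on the span of $(\vI-\vQ)\vw_j$ and $(\vI-\vQ)\vb_j^S$. These two vectors have Gram matrix $\mathrm{diag}(1,s_S^2)+\tO(n^{-1/2})$, and $s_S$ is bounded below. Therefore
\[
\vP_j\preceq C(\vI-\vQ)\big(\vw_j\vw_j^\top+\vb_j^S(\vb_j^S)^\top\big)(\vI-\vQ),\qquad\Big\|\sum_j\vP_j\Big\|=\tO(1).
\]
Each $e_j^S$ has conditional variance at most $\tO(1)(1+y^2)$. By Lemma~\ref{lem:var}, the norm of the conditional covariance matrix obeys the same bound.

\emph{Conditional mean.} The pair $(\ip{\vw_j}{\vx},\ip{\vb_j^S}{\vx})$ is conditionally Gaussian, with mean $\tO(n^{-1/2})\|\vQ\vx\|$ and covariance $\mathrm{diag}(1,s_S^2)+\tO(n^{-1/2})$. If it had the law of $(g,s_S\xi)$, then $e_j^S$ would have mean zero by the definition of $F^S$. So \eqref{eq:hell} bounds the conditional mean of $e_j^S$ by $\tO(n^{-1/2})(1+\|\vQ\vx\|^2+y^2)$. The expected squared norm of the conditional mean vector is thus $\tO(N/n)=\tO(1)$. Adding the expected conditional covariance finishes the proof.
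\end{proof}

\subsection{Dyadic Decoupling of the Training Points}

\begin{lemm}\label{lem:dyadic}
Take $\iota=1$. The matrix $\vE$ with rows $\ve^{[n]\setminus\{i\}}(\vx_i,y_i)$, $i\le n$, satisfies $\|\vE\|=\tO(\sqrt n)$.
\end{lemm}
\begin{proof}
Starting from $[n]$, repeatedly split each block into two nearly equal parts, leaving singletons unchanged. Level $k$ has at most $2^k$ blocks, each of size $O(n2^{-k})$, and level $k_*=\lceil\log_2n\rceil$ consists of singletons. Let $\vE^{(k)}$ have $i$-th row $\ve^{I^c}(\vx_i,y_i)$, where $I$ is the level-$k$ block containing $i$. Then $\vE^{(k_*)}=\vE$, and $|I^c|\ge n/3$ for all $k\ge1$.

The rows of $\vE^{(1)}$ in a block $I$ are i.i.d.\ given the initialization and the data outside $I$. Lemmas~\ref{lem:sample} and \ref{lem:freshpoint} give $\|\vE^{(1)}\|=\tO(\sqrt n)$.

Let $I$ be a block of level $k\ge2$, with parent $J$. Under the same conditioning, the rows of $\vE^{(k)}-\vE^{(k-1)}$ in $I$ are i.i.d.\ copies of $\vq=\ve^{I^c}(\vx,y)-\ve^{J^c}(\vx,y)$. Lemma~\ref{lem:freshpoint} gives $\|\E\vq\vq^\top\|=\tO(1)$. The term $\phi y\sigma'(\ip{\vw_j}{\vx})$ is the same in both parts of $q_j$, so the Lipschitz property of $\sigma$ yields
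\[
|q_j|\le C|\alpha_j|\Big(|\ip{\vh_{J\setminus I}}{\vx}|+|\ip{\vb_j^{J\setminus I}}{\vx}|+|s_{I^c}-s_{J^c}|\Big).
\]
Both vectors here have norm at most $Cn^{-1}\|\vX\|\|\vy\|_\infty\sqrt{|J|}=\tO(\sqrt{|J|/n})$, and $|s_{I^c}-s_{J^c}|\le s\sqrt{|J|/n}$. Lemma~\ref{lem:sample} therefore applies with $R=\tO(\sqrt{N|J|/n})=\tO(\sqrt{|J|})$. It shows that the submatrix with rows in $I$ has norm $\tO(\sqrt{n2^{-k}})$.

The squared norm of a stack of matrices is at most the sum of their squared norms. Hence $\|\vE^{(k)}-\vE^{(k-1)}\|^2=\tO(2^k\cdot n2^{-k})=\tO(n)$. Summing the norms over the $O(\log n)$ levels proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
\emph{Part (i).} Put $\vt=\vX\vbeta_*$ and $\vX_\perp=\vX(\vI-\vbeta_*\vbeta_*^\top)$, so that $\vX_\perp$ is independent of $(\vt,\vy)$. Let $\bar\vy=\vy/\|\vy\|$ (any unit vector if $\vy=0$), $\vr=\vX_\perp^\top\bar\vy$ and $\chi=\|\vr\|$. With an additional independent $\zeta_0\sim\cN(0,1)$, set
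\[
\vzeta=(\vI-\bar\vy\bar\vy^\top)\vX_\perp\vr/\chi+\zeta_0\bar\vy,\qquad z_i=\mu_1\big(c_1t_i+\sqrt\phi\,\nu\zeta_i\big).
\]
Given $(\vt,\vy)$, the matrix $(\vI-\bar\vy\bar\vy^\top)\vX_\perp$ is independent of $\vr$. Hence $\vzeta\sim\cN(0,\vI_n)$ is independent of $(\vt,\vy)$, and the pairs $(z_i,y_i)$ have the required law. A direct computation gives
\[
\frac1n\vX\vX^\top\vy=\frac{\ip{\vt}{\vy}}n\,\vt+\frac{\chi^2-\chi\zeta_0}n\,\vy+\frac{\chi\|\vy\|}n\,\vzeta .
\]
Since $\chi^2$ is chi-squared with $d-1$ degrees of freedom, the three coefficients are $c_1$, $\phi$ and $\sqrt\phi\,\nu$ up to $\tO(n^{-1/2})$. Subtracting the diagonal term $y_i\|\vx_i\|^2/n$, we get $\ip{\vh_{[n]\setminus\{i\}}}{\vx_i}=z_i+\tO(n^{-1/2})$.

For $S=[n]\setminus\{i\}$, the trained preactivation is exactly
\[
\ip{\vw_j^1}{\vx_i}=\ip{\vw_j}{\vx_i}+\alpha_j\Big[\ip{\vh_S+\vb_j^S}{\vx_i}+\frac{\|\vx_i\|^2}ny_i\sigma'(\ip{\vw_j}{\vx_i})\Big]+\ip{\vDelta_j}{\vx_i}.
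\]
Also $s_S=s+O(1/n)$. Therefore the $(i,j)$ entry of $\sigma(\vX\vW_1)-[F_{\alpha_j}(z_i,y_i)]-\vE$ has absolute value at most $\tO(n^{-1/2})+C|\ip{\vDelta_j}{\vx_i}|$. By \eqref{eq:Delta}, this matrix has Frobenius norm $\tO(\sqrt n)$. Lemma~\ref{lem:dyadic} now gives (i).

\emph{Part (ii).} Let $\boldsymbol\omega$ be the unit vector along the component of $\vh_{[n]}$ orthogonal to $\vbeta_*$, and put $\bar\vh=\mu_1(c_1\vbeta_*+\sqrt\phi\,\nu\boldsymbol\omega)$. Lemma~\ref{lem:gram} gives $\|\vh_{[n]}-\bar\vh\|=\tO(n^{-1/2})$. By this and \eqref{eq:Delta}, the function $f_{\va}-U_{\va}(\ip{\bar\vh}{\cdot},0)$ equals $N^{-1/2}\ip{\va}{\ve^{[n]}}$, with $\iota=0$, up to an $L^2$ error $\tO(N^{-1/2})\|\va\|$. Apply Lemma~\ref{lem:freshpoint}.

\emph{Part (iii).} For $\iota=0$, condition on $\vW_1$ and apply Lemma~\ref{lem:sample} to $\vq=(y,N^{-1/2}\sigma(\vW_1^\top\vx))$, with $R=\tO(1)$, in the direction $(1,-\va)$. Then use (ii). For $\iota=1$, first replace the feature matrix using (i). Then condition on the $\alpha_j$ and apply Lemma~\ref{lem:sample} in the same way to $\vq=(y,N^{-1/2}(F_{\alpha_j}(z,y))_{j\le N})$.
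\end{proof}

\section{Proof for the Span of the Features}

Since $\alpha\mapsto F_\alpha(z,\iota y)$ is continuous in $L^2$, a variable $q$ is orthogonal to the range of $T_\iota$ exactly when $\E[qF_\alpha(z,\iota y)]=0$ for every $\alpha\in\R$. We combine this with a classical Mellin transform argument.

\begin{lemm}\label{lem:mellin}
Let $G:[0,\infty)\to\R$ be Lipschitz and not linear, with $G(r)=br+O(r^2)$ at $0$. Let $m$ be a signed measure on $(0,\infty)$ with $\int(1+r^2)\,|m|(dr)<\infty$. If $\int G(\alpha r)\,m(dr)=0$ for all $\alpha>0$, then $m=0$.
\end{lemm}
\begin{proof}
Dividing by $\alpha$ and letting $\alpha\to0$ gives $b\int r\,m(dr)=0$. So the hypothesis also holds for $G_0(r)=G(r)-br$, which is not identically zero and is $O(\min\{r,r^2\})$. For $1<\Re p<2$, Fubini's theorem gives
\[
0=\int_0^\infty\alpha^{-p-1}\int G_0(\alpha r)\,m(dr)\,d\alpha=\Big(\int_0^\infty G_0(x)x^{-p-1}dx\Big)\int r^p\,m(dr).
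\]
The first factor is analytic in $p$ and, by Fourier uniqueness, not identically zero. Its zeros are isolated, so the second factor vanishes on the line $\Re p=3/2$. Fourier uniqueness in the variable $\log r$ gives $m=0$.
\end{proof}

\subsection{Fresh Points}

\begin{proof}[Proof of Proposition~\ref{prop:span0}]
Put $u=z+s\xi$, so that $F_\alpha(z,0)=\E_\xi\bar\sigma(\alpha u)$. Gaussian smoothing preserves parity, fixes affine functions, and is injective on Lipschitz functions. Hence the even part $\bar\sigma_e$ of $\bar\sigma$ is constant exactly when that of $\sigma$ is, and the odd part $\bar\sigma_o$ is linear exactly when that of $\sigma$ is. In these cases the even part of $F_\alpha(\cdot,0)$ is constant, or its odd part is linear, respectively. This proves the first claim.

Let $q(z)$ be orthogonal to the range of $T_0$, and put $\tilde q(u)=\E[q(z)\mid u]$. In standardized variables, the $k$-th Hermite coefficient of $\tilde q$ is that of $q$ times $\mathrm{Corr}(z,u)^k\ne0$. It suffices to show that these coefficients vanish for $k\in\cK$.

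We have $\E[\tilde q(u)\bar\sigma(\alpha u)]=0$ for all $\alpha$. Differentiating at $\alpha=0$ gives $\mu_1\E[u\tilde q(u)]=0$, which settles $k=1$. Combining the identities at $\alpha$, $-\alpha$ and $0$ gives, for the even and odd parts of $\tilde q$,
\[
\E\big[\tilde q_e(u)\big(\bar\sigma_e(\alpha u)-\bar\sigma(0)\big)\mathbf 1_{u>0}\big]=0,\qquad \E\big[\tilde q_o(u)\,\bar\sigma_o(\alpha u)\mathbf 1_{u>0}\big]=0 .
\]
By Lemma~\ref{lem:mellin}, $\tilde q_e=0$ if $\bar\sigma_e$ is not constant, and $\tilde q_o=0$ if $\bar\sigma_o$ is not linear.
\end{proof}

\subsection{Training Points}

\begin{proof}[Proof of Proposition~\ref{prop:span1} for class (A)]
Put $v_g=z+\phi y\sigma'(g)$ and $\Lambda(\alpha)=(F_\alpha-F_{-\alpha})/(2\alpha)$ for $\alpha>0$.

\emph{Small $\alpha$.} With $v=v_g+s\xi$, we have $\Lambda(\alpha)=\frac12\int_{-1}^1\E_{g,\xi}[v\,\sigma'(g+r\alpha v)]\,dr$. Here $|v|\le\bar v:=|z|+s|\xi|+C|y|$, and $\bar v$ does not involve $g$. Replacing $\sigma'(g+r\alpha v)$ by $\sigma'(g)$ costs at most
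\[
\E_{g,\xi}\big[\bar v\,|\sigma''|([g-\alpha\bar v,g+\alpha\bar v])\big]\le C\alpha\,\E_\xi\bar v^2,
\]
because $g$ has a bounded density. Thus
\begin{equation}\label{eq:small}
\big\|\Lambda(\alpha)-\mu_1z-\phi y\,\E\sigma'(g)^2\big\|_2\le C\alpha .
\end{equation}
The average of $\Lambda$ over $[A^{-K},2A^{-K}]$ equals $T_1\theta'$ for a function with $|\theta'|\le CA^{2K}$.

\emph{Large $\alpha$.} Let $p=(\sigma'(+\infty)+\sigma'(-\infty))/2\neq0$. Then $\sigma(x)=\mathrm{const}+px+\frac12\int|x-r|\,\sigma''(dr)$. With $\Upsilon(v)=\E|v+s\xi|$, it follows that
\[
\Lambda(1/\gamma)=p(z+\phi\mu_1y)+\frac14\int\E_g\Big[\Upsilon\big(v_g+\gamma(g-r)\big)-\Upsilon\big(v_g-\gamma(g-r)\big)\Big]\,\sigma''(dr).
\]
Since $s>0$, all derivatives of $\Upsilon$ of positive order are bounded. By the moment assumption, the integral is a smooth function of $\gamma\in\R$, and each of its derivatives of positive order is bounded uniformly in $(\gamma,z,y)$. It vanishes at $\gamma=0$.

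We now use Richardson extrapolation. Choose a polynomial $\omega$ with $\int_1^2\omega(x)x^kdx=\mathbf 1_{k=0}$ for $0\le k<K$. Taylor's formula gives
\begin{equation}\label{eq:large}
\Big|\int_1^2\omega(x)\Lambda(A/x)\,dx-p(z+\phi\mu_1y)\Big|\le C_KA^{-K}.
\end{equation}
The integral equals $T_1\theta''$, where $\theta''$ is supported on $A/2\le|\alpha|\le A$ and $|\theta''|\le C_Ke^{A^2/(2\bar\eta^2)}$. By \eqref{eq:small} and \eqref{eq:large}, we may take
\[
\theta_A=\frac{\theta'-(\mu_1/p)\,\theta''}{\phi\Var\sigma'(g)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span1} for class (B)]
Let $I=(b_-,b_+)$, $u=z+s\xi$ and $\sigma_I(r)=\E[\sigma(g+r)\mathbf 1_{g\in I}]$. Since $\sigma'=\mathbf 1_I$ almost everywhere,
\begin{equation}\label{eq:additive}
F_\alpha(z,y)=\E_\xi\big[\bar\sigma(\alpha u)+\sigma_I(\alpha(u+\phi y))-\sigma_I(\alpha u)\big].
\end{equation}
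Let $q$ be orthogonal to the range of $T_1$. We must show that $\E[qy]=0$. Define a signed measure on $\R$ by $m(B)=\E[q\,(\mathbf 1_B(u+\phi y)-\mathbf 1_B(u))]$. Cauchy--Schwarz and sub-Gaussianity give $\int|r|^k|m|(dr)\le C^{k+1}\sqrt{k!}$. By \eqref{eq:additive},
\begin{equation}\label{eq:orth}
\int\sigma_I(\alpha r)\,m(dr)=-\E[q\,\bar\sigma(\alpha u)]\qquad\text{for all }\alpha\in\R .
\end{equation}
The right side is smooth in $\alpha$, whereas $\sigma_I$ has different Taylor expansions on the two sides of $0$.

To compute them, let $\varphi$ be the Gaussian density and $\Psi(r)=\int_0^r\varphi$. We have $\sigma_I'(r)=\P(g\in I,\ g+r\in I)$. Hence $\sigma_I=A_+$ on $[0,|I|]$ and $\sigma_I=A_-$ on $[-|I|,0]$, where $A_\pm$ are defined on $\R$ by
\[
A_\pm(0)=\sigma_I(0),\qquad A_+'(r)=\Psi(b_+-r)-\Psi(b_-),\qquad A_-'(r)=\Psi(b_+)-\Psi(b_--r).
\]
As $\sigma_I$ is Lipschitz, its one-sided Taylor remainders of order $k$ are $O(|r|^{k+1})$ globally. The left side of \eqref{eq:orth} can therefore be expanded to any order as $\alpha\downarrow0$ and as $\alpha\uparrow0$. With $m_k^\pm=\int_{\pm r>0}r^km(dr)$, the coefficients of $\alpha^k/k!$ in the two expansions are
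\[
A_+^{(k)}(0)m_k^++A_-^{(k)}(0)m_k^-\qquad\text{and}\qquad A_-^{(k)}(0)m_k^++A_+^{(k)}(0)m_k^- .
\]
They must agree, so $(A_+-A_-)^{(k)}(0)\,(m_k^+-m_k^-)=0$ for all $k$.

Let $G$ be the even part of $A_+-A_-$, and put $\Gamma(\alpha)=\int G(\alpha r)\sgn(r)\,m(dr)$. We have just shown that $\Gamma$ and all its derivatives vanish at $0$. Fourier inversion gives $\sup|\varphi^{(k)}|\le C^{k+1}\sqrt{k!}$, and hence $\sup|\Gamma^{(k)}|\le C^{k+1}k!$ for $k\ge1$. So $\Gamma$ is real analytic, and $\Gamma\equiv0$.

The function $G$ is Lipschitz, with $G(0)=G'(0)=0$ and $G''(0)=-\varphi(b_+)-\varphi(b_-)\ne0$. By Lemma~\ref{lem:mellin}, the image of $\sgn(r)\,m(dr)$ under $r\mapsto|r|$ is zero. In particular, $0=\int r\,m(dr)=\phi\,\E[qy]$.
\end{proof}

\section{Proof for the Prediction Risk}

Write $\bar\lambda=\lambda/N$. We use three elementary facts. First, since $\sigma$ is Lipschitz, $T_0$ and $T_1$ are norm-continuous in $\phi\ge0$, and $\|T_1-T_0\|\le C\phi$. Second, for deterministic $\theta$ let $a_j^\theta=\theta(\alpha_j)/\sqrt N$. Then $U_{\va^\theta}$ is an average of i.i.d.\ terms, so
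\begin{equation}\label{eq:mc}
\E\|\va^\theta\|^2=\|\theta\|_{L^2(\pi)}^2,\qquad \E\|U_{\va^\theta}(z,\iota y)-T_\iota\theta\|_2^2\le\frac CN\int\theta(\alpha)^2(1+\alpha^2)\,\pi(d\alpha).
\end{equation}
Third, comparison with $\va=0$ gives $\bar\lambda\|\hat\va_\iota\|^2\le\hat L_\iota(0)=\OP(1)$.

\begin{lemm}\label{lem:upper}
Let $\log^{C_1}N\le\lambda=o(N)$. Then $\delta_n\|\hat\va_\iota\|=\oP(1)$, and
\[
\|y-U_{\hat\va_\iota}(z,\iota y)\|_2\le\inf_\theta\|y-T_\iota\theta\|_2\big|_{\phi=1/\psi_1}+\oP(1).
\]
\end{lemm}
\begin{proof}
We have $\delta_n^2\|\hat\va_\iota\|^2=\OP(\lambda^{-1}\log^{2C_0}N)=\oP(1)$. For a fixed bounded $\theta$, optimality gives $\hat L_\iota(\hat\va_\iota)\le\hat L_\iota(\va^\theta)+o(1)$. Apply Proposition~\ref{prop:reduction}(iii) to both sides, then \eqref{eq:mc} and continuity in $\phi$. The claim follows because bounded functions are dense in $L^2(\pi)$.
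\end{proof}

\subsection{Fresh Sample}

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
By Proposition~\ref{prop:reduction}(ii) and Lemma~\ref{lem:upper},
\[
\Rf(\lambda)^{1/2}=\|\sigma^*(t)-U_{\hat\va_0}(z,0)\|_2+\oP(1).
\]
Let $\rho_\phi=\mathrm{Corr}(t,z)$, so that $\rho_\phi^2=c_1^2/(c_1^2+\phi\nu^2)\to\rho^2$. We have $\E[\sigma^*(t)H_k(\bar z)]=c_k\rho_\phi^k$, with $c_0=0$. By Proposition~\ref{prop:span0}, the squared distance from $\sigma^*(t)$ to the range of $T_0$ equals
\begin{equation}\label{eq:dist}
\sum_{k\ge1}c_k^2-\sum_{k\in\cK}c_k^2\rho_\phi^{2k},
\end{equation}
and no $U_{\va}(z,0)$ is closer. As \eqref{eq:dist} tends to $\cR_\infty$, this gives the lower bound. The upper bound follows from Lemma~\ref{lem:upper}, because $\|y-U\|_2^2=\|\sigma^*(t)-U\|_2^2+\sigma_\eps^2$ for every function $U$ of $z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The function $\bar\sigma(\kappa\,\cdot)$ has no Hermite component of degree outside $\cK\cup\{0\}$, so $\tau_\sigma\le\tau^*$. The same is true of $\sigma$, which gives $\tau_\sigma=0$ for a matching teacher. Finally, $\psi_1(1-\rho^{2k})$ is bounded by $k\nu^2/c_1^2$ and converges to it as $\psi_1\to\infty$. Since $\sum_kkc_k^2=\E[(\sigma^*)'(t)^2]<\infty$, dominated convergence applies.
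\end{proof}

\subsection{Reused Sample}

The function $D(z,y)=U_{\hat\va_1}(z,y)-y$ describes the training residual, and its restriction $D(z,0)$ describes the test predictor. The line $y=0$ typically has probability zero, so smallness of $\|D\|_2$ does not by itself control this restriction. We begin with two lemmas for that purpose.

\begin{lemm}\label{lem:density}
Suppose that $0$ is in the support of the noise. There is $r_0>0$ such that, for each $R<\infty$, the conditional law of $y$ given $z\in[-R,R]$ dominates $c_R>0$ times Lebesgue measure on $[-r_0,r_0]$. This is uniform for $\phi$ in compact subsets of $(0,\infty)$. For Gaussian noise with $\sigma_\eps>0$ it is also uniform as $\phi\to0$, and if in addition $\sigma^*$ is bounded, it holds with $R=\infty$.
\end{lemm}
\begin{proof}
The link is continuous, centered and nonzero, so $\sigma^*([-b,b])\supset[-2r_0,2r_0]$ for some $b,r_0>0$. Let $B\subset[-r_0,r_0]$ be Borel and let $|\eps|\le r_0$, an event of positive probability. The Lipschitz map $\sigma^*$ sends $\{t\in[-b,b]:\sigma^*(t)+\eps\in B\}$ onto $B-\eps$. This set therefore has Lebesgue measure at least $c|B|$. Given $z\in[-R,R]$, the density of $t$ is bounded below on $[-b,b]$, which proves the first claim.

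For Gaussian noise, the conditional density of $y$ is the average of the noise density at $y-\sigma^*(t)$. The remaining claims follow, since the conditional law of $t$ has mean $\rho_\phi\bar z$ and variance at most $1$.
\end{proof}

\begin{lemm}\label{lem:trace}
Let $D(z,y)=D_1(z+\phi y)+D_0(z)$ with $D_0,D_1$ continuous. For $R,r_0>0$ and $R'=R+\phi r_0$,
\[
\int_{-R}^RD(z,0)^2dz\le\frac{18}{r_0}\int_{-R'}^{R'}\int_{-r_0}^{r_0}D(z,y)^2\,dy\,dz .
\]
\end{lemm}
\begin{proof}
For all $y_1,y_2$,
\[
D(z,0)=D(z,y_1)+D(z-\phi y_2,y_2)-D(z-\phi y_2,y_1+y_2).
\]
Square this identity, average over $y_1,y_2\in[0,r_0/2]$, and integrate over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
Write $\hat\va=\hat\va_1$. We will show that
\begin{equation}\label{eq:goal}
\hat L_1(\hat\va)=\oP(1),\qquad \delta_n\|\hat\va\|=\oP(1),\qquad \|D(z,0)\mathbf 1_{|z|\le R}\|_2=\oP(1)\quad\text{for each }R<\infty .
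\end{equation}
Given \eqref{eq:goal}, Proposition~\ref{prop:reduction}(ii) shows that $f_{\hat\va}(\vx)\to0$ in probability, and that
\[
\Rr(\lambda)^{1/2}=\|\sigma^*(t)-D(z,0)\|_2+\oP(1)\ge\|\sigma^*(t)\mathbf 1_{|z|\le R}\|_2-\oP(1).
\]
Letting $R\to\infty$ gives the lower bound. If \eqref{eq:goal} holds with $R=\infty$, we obtain the exact limit.

\emph{Class (B).} Lemma~\ref{lem:upper} and Proposition~\ref{prop:span1} give $\delta_n\|\hat\va\|=\oP(1)$ and $\|D\|_2=\oP(1)$. Proposition~\ref{prop:reduction}(iii) then gives $\hat L_1(\hat\va)=\oP(1)$. By \eqref{eq:additive} and $y=((z+\phi y)-z)/\phi$, the function $D$ has the form required in Lemma~\ref{lem:trace}. That lemma and Lemma~\ref{lem:density} yield $\|D(z,0)\mathbf 1_{|z|\le R}\|_2\le C_R\|D\|_2$, proving \eqref{eq:goal}.

\emph{Class (A), Step 1: a rate for the residual.} Put $M=N/\lambda\to\infty$. Since $M\le CN$, we have $\delta_n\le CM^{-1/2}\log^{C_0}M$. In Proposition~\ref{prop:span1} take $A^2=\frac12\bar\eta^2\log M$, so that $\sup|\theta_A|\le C_KM^{1/4}$. Then $\bar\lambda\|\va^{\theta_A}\|^2=O(M^{-1/2})$. By \eqref{eq:mc} and Proposition~\ref{prop:reduction}(iii),
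\[
\hat L_1(\va^{\theta_A})^{1/2}\le C_KA^{-K}+\OP\big(M^{-1/4}\log^{C_0}M\big).
\]
As $K$ is arbitrary, the minimum of the ridge objective is $\OP(\log^{-K}M)$ for every $K$. Hence, for every $K$,
\[
\hat L_1(\hat\va)=\OP(\log^{-K}M),\qquad \|\hat\va\|=\OP(\sqrt M\log^{-K}M),\qquad\delta_n(1+\|\hat\va\|)=\OP(\log^{-K}M).
\]
Using Proposition~\ref{prop:reduction}(iii) again, we get $\|D\|_2=\OP(\log^{-K}M)$ for every $K$.

\emph{Class (A), Step 2: restriction to $y=0$.} For $k\ge1$, Gaussian integration by parts gives
\[
\partial_v^k\,\E_\xi\sigma\big(g+\alpha(v+s\xi)\big)=\alpha s^{1-k}\sqrt{(k-1)!}\ \E_\xi\big[\sigma'(g+\alpha(v+s\xi))H_{k-1}(\xi)\big].
\]
Hence $|\partial_y^kF_\alpha|\le|\alpha|C^k\sqrt{k!}$ everywhere. For $k\ge2$ it follows that
\[
\sup_{z,y}|\partial_y^kD|\le\|\hat\va\|\Big(\frac1N\sum_j\alpha_j^2\Big)^{1/2}C^k\sqrt{k!}=\OP(\sqrt M)\,C^k\sqrt{k!}.
\]
Take $k=\lceil\log M\rceil$. On $[-r_0,r_0]$, the function $D(z,\cdot)$ differs from its Taylor polynomial of degree $k-1$ by at most $\OP(\sqrt M)(Cr_0)^k/\sqrt{k!}=\OP(1/M)$, uniformly in $z$. Expansion in Legendre polynomials shows that every polynomial $P$ of degree less than $k$ satisfies $P(0)^2\le\frac{k^2}{2r_0}\int_{-r_0}^{r_0}P^2$. Thus, uniformly in $z$,
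\[
D(z,0)^2\le\frac{k^2}{r_0}\int_{-r_0}^{r_0}D(z,y)^2dy+\OP(k^2/M^2).
\]
Integrate over $|z|\le R$ against the law of $z$. Lemma~\ref{lem:density} and Step 1 give
\[
\|D(z,0)\mathbf 1_{|z|\le R}\|_2^2\le C_R\,k^2\|D\|_2^2+\oP(1)=\oP(1).
\]
This proves \eqref{eq:goal}. For bounded $\sigma^*$ and nondegenerate Gaussian noise, Lemma~\ref{lem:density} allows $R=\infty$.
\end{proof}

\subsection{Strong Ridge}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Part (i).} Let $\theta=\theta_\iota$, computed at $\phi=d/n$, and evaluate $F_\alpha$ and $U_{\va}$ at $(z,\iota y)$. The normal equation reads $\bar\lambda\theta(\alpha)=\E[F_\alpha\,(y-T_\iota\theta)]$, so $|\theta(\alpha)|\le C(1+|\alpha|)$. Consider
\[
J(\va)=\|y-U_{\va}\|_2^2+\bar\lambda\|\va\|^2 .
\]
By the normal equation, the $j$-th coordinate of $\nabla J(\va^\theta)$ is $2N^{-1/2}\E_{t,\zeta,\eps}[F_{\alpha_j}(U_{\va^\theta}-T_\iota\theta)]$. Hence $\|\nabla J(\va^\theta)\|=\oP(1)$ by \eqref{eq:mc}.

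Both $\hat\va_\iota$ and $\va^\theta$ have norm $\OP(1)$, so Proposition~\ref{prop:reduction}(iii) gives $J(\hat\va_\iota)\le J(\va^\theta)+\oP(1)$. Strong convexity yields $\|\hat\va_\iota-\va^\theta\|=\oP(1)$. The map $\va\mapsto U_{\va}(z,0)$ has operator norm $\OP(1)$, so \eqref{eq:mc} gives $\|U_{\hat\va_\iota}(z,0)-T_0\theta\|_2=\oP(1)$. Conclude by Proposition~\ref{prop:reduction}(ii) and continuity in $\phi$.

\emph{Part (ii).} The function $\theta_1$ minimizes $\|y-T_1\theta\|_2^2+\bar\lambda\|\theta\|_{L^2(\pi)}^2$. Its norm is therefore at most $\nu/\sqrt{\bar\lambda}$, and $\|(T_1-T_0)\theta_1\|_2\le C\phi/\sqrt{\bar\lambda}\to0$. Comparing with any fixed $\theta$, we obtain
\[
\limsup\|y-T_0\theta_1\|_2^2\le\|y-T_0\theta\|_2^2\big|_{\phi=0}.
\]
By \eqref{eq:dist} at $\phi=0$, the infimum of the right side is $\tau_\sigma+\sigma_\eps^2$. Formula \eqref{eq:dist} also gives $\mathsf R_1\ge\tau_\sigma$ for every $\phi$.

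\emph{Part (iii).} Let $\mathcal V$ be the space of odd $\vartheta\in L^2(\pi)$ with $\int\alpha\vartheta\,d\pi=0$. For ReLU, $F_\alpha(z,0)-F_{-\alpha}(z,0)=\alpha z$, so $T_0$ vanishes on $\mathcal V$. Put $z_0=\mu_1c_1t$. As $\phi\to0$, dominated convergence gives
\[
\phi^{-1}\big(F_\alpha(z,y)-F_\alpha(z,0)\big)\to\alpha y\,\P_g(g>0,\ g+\alpha z_0>0)
\]
in $L^2(\pi\otimes\P)$. The even part in $\alpha$ of this probability is $\frac12-\frac12\Psi(|\alpha z_0|)$, where $\Psi(r)=\int_0^r\varphi$. Consequently, for $\vartheta\in\mathcal V$,
\[
T_1(\vartheta/\phi)\to T'\vartheta:=-\frac y2\int\alpha\,\vartheta(\alpha)\,\Psi(|\alpha z_0|)\,\pi(d\alpha)\quad\text{in }L^2 .
\]

We claim that $y$ lies in the closure of $T'\mathcal V$. If $q$ is orthogonal to $T'\mathcal V$, then the odd function $\alpha\,\E[qy\Psi(|\alpha z_0|)]$ is orthogonal to $\mathcal V$, and so is a multiple of $\alpha$. Letting $\alpha\to0$ shows that $\E[qy\Psi(|\alpha z_0|)]=0$ for all $\alpha$. By Lemma~\ref{lem:mellin}, the image of $qy\,d\P$ under $|z_0|$ is zero. Thus $\E[qy]=0$, which proves the claim.

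The penalty of $\vartheta/\phi$ tends to zero, since $\bar\lambda/\phi^2\to0$. Comparing $\theta_1$ with $\vartheta/\phi$ therefore shows that $D=T_1\theta_1-y$ satisfies $\|D\|_2\to0$. Identity \eqref{eq:additive} holds for ReLU with $I=(0,\infty)$, so Lemma~\ref{lem:trace} applies to $D$. Together with Lemma~\ref{lem:density}, which is uniform as $\phi\to0$, it gives $\|(T_0\theta_1)\mathbf 1_{|z|\le R}\|_2\to0$ for each $R$. Hence $\liminf\mathsf R_1\ge\|\sigma^*(t)\mathbf 1_{|z_0|\le R}\|_2^2$, and we let $R\to\infty$.
\end{proof}

\end{document}
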